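# Hölder Stability of Order 1/k and Uniqueness of Multipliers in Cone Constrained Optimization with $C^k$ Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer showed that the Aubin property of the critical point map of a cone constrained program with $C^1$ data forces constraint nondegeneracy. We ask how far the Lipschitz rate can be relaxed if the data are smoother. For $C^k$ data and a semialgebraic (or definable) convex constraint set, lower semicontinuity of order $1/k$ at all nearby points of the graph suffices. No smaller order does, even for a single equality constraint, and plain lower semicontinuity is insufficient even for $C^\infty$ data. For such sets and $k\ge2$, the Aubin property of order $1/(k-1)$ also makes the critical point isolated. Both conclusions can fail under the Aubin property of any order below $1/(k+1)$.

**Keywords** Cone constrained optimization · Hölder stability · Constraint nondegeneracy · Isolated critical points · Definable sets

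**Mathematics Subject Classification** 49K40 · 90C31 · 49J53 · 14P10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and let $K\subset\mathbb R^m$ be closed and convex. We study the programs

$$\min_x\ f(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in K \tag{1}$$

for small parameters $p=(a,b)$. Write $z=(x,\lambda)$ and $L(z)=f(x)+\langle\lambda,g(x)\rangle$. The set $\Sigma(p)$ of *critical points* consists of the solutions to

$$D_xL(x,\lambda)=a,\qquad \lambda\in N_K(g(x)-b), \tag{2}$$

where the normal cone $N_K$ is empty outside $K$. We denote by $S(p)$ the set of their $x$-components and by $\Lambda(x,p)$ the set of multipliers at $x$. A point $\bar z=(\bar x,\bar\lambda)\in\Sigma(0)$ is fixed throughout.

For $0<\theta\le1$, we call $\Sigma$ *lower semicontinuous (l.s.c.) of order $\theta$* at $(p,z)\in\operatorname{gph}\Sigma$ if there is some $c$ such that, for all $p'$ near $p$,

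$$\|z'-z\|\le c\|p'-p\|^\theta\quad\text{holds for some } z'\in\Sigma(p'). \tag{3}$$

It is *l.s.c.* at $(p,z)$ if merely $\operatorname{dist}(z,\Sigma(p'))\to0$ as $p'\to p$. These properties hold *around* $(0,\bar z)$ if they hold at every point of the graph near $(0,\bar z)$, where $c$ may depend on the point. If (3) holds with a single $c$ for all $p,p'$ near $0$ and all $z\in\Sigma(p)$ near $\bar z$, then $\Sigma$ has the *Aubin property of order $\theta$* at $(0,\bar z)$. For such Hölder notions see [5,10]. The order $\theta=1$ gives the usual Aubin property.

Klatte and Kummer [9, Thm. 1] proved, for $C^1$ data and arbitrary $K$, that the usual Aubin property makes $\bar x$ nondegenerate and the multiplier unique. Special cases appear in [2,7]. Fusek's theorem [6] adds that $\bar z$ is isolated in $\Sigma(0)$ if the data are $C^2$ and the projection onto $K$ is directionally differentiable. Recent work relates the Aubin property to second-order qualification conditions [8] and to strong regularity [11,12]. All these results assume a Lipschitz rate.

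At the other extreme, no rate is needed if $f$, $g$ and $K$ are all semialgebraic. Then (2) can be written as a square semialgebraic equation, degeneracy produces a segment of solutions, and open semialgebraic maps between spaces of equal dimension have finite fibers (a theorem of Dinh and Pham, see [12, Thm. 2.3]).

What rate is needed for data of class $C^k$? Suppose that $K$ is semialgebraic or, more generally, definable in an o-minimal structure. This includes polyhedra and the second-order, semidefinite, power and exponential cones. We prove the following.

- If $\Sigma$ is l.s.c. of order $1/k$ around $(0,\bar z)$, then $\bar x$ is nondegenerate (Theorem 1).
- If $k\ge2$ and $\Sigma$ has the Aubin property of order $1/(k-1)$, then $\bar z$ is isolated (Theorem 2).
- The order $1/k$ in Theorem 1 is the smallest possible over all dimensions. Both conclusions can fail under the Aubin property of any order below $1/(k+1)$, and under plain lower semicontinuity with $C^\infty$ data (Theorem 3).

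The threshold for lower semicontinuity is thus exactly $1/k$. For the uniform (Aubin) notion a gap remains, see Remark 3.

This exchange between smoothness and size resembles the one in the Morse–Sard theorem. From Yomdin [14] we borrow the idea of passing to Taylor polynomials and using tameness. Our counterexamples place rescaled copies of one model at many scales, in the tradition of Whitney [13].

Section 2 provides a rescaling lemma. Sections 3 and 4 derive nondegeneracy and isolatedness from it, and section 5 contains the counterexamples.

## 2 Preliminaries

The point $\bar x$ is *nondegenerate* if $Dg(\bar x)\mathbb R^n+\operatorname{lin}T_K(g(\bar x))=\mathbb R^m$. Equivalently (cf. [1, §4.6], [9]),

$$\big[\,Dg(\bar x)^*u=0,\quad u\in\operatorname{span}N_K(g(\bar x))\,\big]\ \Rightarrow\ u=0. \tag{4}$$

Applied to the difference of two multipliers, (4) gives $\Lambda(\bar x,0)=\{\bar\lambda\}$. In nonlinear programming, (4) is the linear independence constraint qualification (LICQ).

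*Definable* refers to a fixed o-minimal expansion of the real field. The reader may substitute "semialgebraic". Sets described by first-order formulas in definable sets are again definable.

**Proposition 1** (see [3,4])

1. *A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded over any definable family. A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.*
2. *A definable family of nonempty sets has a definable selection.*
3. *A definable map on an open set is $C^2$ on a dense open definable subset.*
4. *A definable set $E\subset\mathbb R^d\times\mathbb R$ with empty interior is nowhere dense. Its fibers $\{r\mid(\tau,r)\in E\}$ are finite for all $\tau$ outside a definable nowhere dense set.*

We shall use the following consequence.

(R) *Let $E\subset U\times(0,1)$ be definable, with $U\subset\mathbb R^2$ nonempty and open. If for each $\tau\in U$ one has $(\tau,r)\in E$ for all small $r$, then $E$ contains some $U'\times(0,r_0)$, where $U'$ is an open rectangle and $r_0>0$.*

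Indeed, $\sup\{\rho\mid\{\tau\}\times(0,\rho)\subset E\}$ is a positive definable function of $\tau$, so it is continuous on some open set.

Now let $f,g\in C^k$, and let $K$ be definable. Let $\hat f,\hat g$ be the Taylor polynomials of degree $k$ at $\bar x$, and let $\hat L$ and $\hat\Sigma$ be the associated Lagrangian and critical point map. Then $\operatorname{gph}\hat\Sigma$ is definable, and (2) shows that

$$z\in\Sigma(p)\iff z\in\hat\Sigma\big(p+D\hat L(z)-DL(z)\big). \tag{5}$$

Given $\lambda^0\in\mathbb R^m$ and $r>0$, we rescale by

$$\tilde z=T_r^{-1}\big(z-(\bar x,\lambda^0)\big),\qquad \tilde p=r^{-k}T_r\,p, \tag{6}$$

where either $T_r=\operatorname{diag}(rI_n,I_m)$ for all $r$, or $T_r=rI_{n+m}$ for all $r$. If $\tilde z$ stays bounded, then $x-\bar x=O(r)$ and $\lambda$ stays bounded. Hence $D_x\hat L-D_xL=o(r^{k-1})$ and $\hat g-g=o(r^k)$. For both choices of $T_r$ this gives

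$$r^{-k}T_r\big(D\hat L(z)-DL(z)\big)\to0\quad\text{as } r\downarrow0,\ \text{uniformly for bounded }\tilde z. \tag{7}$$

**Lemma 1** *Let $f,g\in C^k$ and let $K$ be definable. Fix a rescaling (6), a unit vector $e\in\mathbb R^{n+m}$, a rational $\theta>0$ and a nonempty open interval $J$. Then there is some $s\in J$ for which the following condition fails for every $c>0$.*

$(A_{s,c})$ *For each $\eta\in(0,1)$ there are points $(p_r,z_r)\in\operatorname{gph}\Sigma$, given for all small $r>0$, such that $\tilde p_r\to\eta e$ as $r\downarrow0$ and*

$$\|\tilde z_r\|\le c,\qquad|\langle e,\tilde z_r\rangle-s|\le c\,\eta^\theta. \tag{8}$$

*Proof* Assume that every $s\in J$ satisfies $(A_{s,c})$ for some $c$.

*Step 1: a definable family.* By (5) and (7), we may replace $\Sigma$ by $\hat\Sigma$ in $(A_{s,c})$. The set of $s$ satisfying it is then definable. For some integer $c$ this set is infinite, so it contains an open interval. We take this interval as the new $J$.

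Put $U=J\times(0,1)$ and $\tau=(s,\eta)$. For $(\tau,r)\in U\times(0,1)$, select definably a point $(p,z)\in\operatorname{gph}\hat\Sigma$ that satisfies (8) and minimizes $\|\tilde p-\eta e\|$ among such points up to the error $r$. Where no point satisfies (8), select a fixed point of the graph. For each $\tau$ the limits

$$p_0(\tau)=\lim_{r\downarrow0}\tilde p(\tau,r)=\eta e,\qquad z_0(\tau)=\lim_{r\downarrow0}\tilde z(\tau,r)$$

exist and are definable, and $z_0(\tau)$ satisfies (8).

*Step 2: a symmetry.* Wherever the selection is $C^2$, we claim that

$$\langle\partial_\eta\tilde p,\partial_s\tilde z\rangle=\langle\partial_s\tilde p,\partial_\eta\tilde z\rangle. \tag{9}$$

Put $y=\hat g(x)-b$. Then $y\in K$, $\lambda\in N_K(y)$ and $p=D\hat L(z)-(0,y)$. For fixed $r$, the function $\tau'\mapsto\langle\lambda(\tau),y(\tau')\rangle$ is maximal at $\tau'=\tau$. Therefore

$$\langle\lambda,\partial_sy\rangle=\langle\lambda,\partial_\eta y\rangle=0.$$

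Differentiating these identities in $\eta$ and $s$, respectively, yields $\langle\partial_\eta\lambda,\partial_sy\rangle=\langle\partial_s\lambda,\partial_\eta y\rangle$. Since $D^2\hat L$ is symmetric, (9) follows for $(p,z)$ in place of $(\tilde p,\tilde z)$. The rescaling multiplies both sides by $r^{-k}$, which proves the claim.

*Step 3: passage to the limit.* Take any nonempty open rectangle in $U$. By Proposition 1 and (R), it contains an open rectangle $U'$ such that the selection is $C^2$ on some $U'\times(0,r_0)$ and $z_0$ is $C^1$ on $U'$.

Let $\psi$ be a component of $(\tilde p,\tilde z)$, with limit $\psi_0$, and let $\partial$ stand for $\partial_s$ or $\partial_\eta$. The limit $\psi^*=\lim_{r\downarrow0}\partial\psi$ exists in $[-\infty,\infty]$ and is definable. After shrinking $U'$, all these finitely many functions $\psi^*$ are continuous as maps into $[-\infty,\infty]$.

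If $\psi^*>\partial\psi_0$ at some point, then $\psi^*>q>\partial\psi_0$ on an open set for some $q\in\mathbb R$. By (R), we have $\partial\psi>q$ on some $U''\times(0,r_1)$ with $U''$ in that set. Integrating along segments and letting $r\downarrow0$ gives $\partial\psi_0\ge q$ on $U''$, a contradiction. The opposite inequality is excluded in the same way. Hence $\psi^*=\partial\psi_0$ on $U'$.

We may now let $r\downarrow0$ in (9). Since $p_0=\eta e$, we obtain

$$\partial_s\langle e,z_0\rangle=0 \tag{10}$$

on $U'$. The initial rectangle was arbitrary, so $z_0$ is $C^1$ and (10) holds on a dense open definable subset of $U$.

*Step 4: the contradiction.* By Proposition 1 there is some $N_0$ such that, for all but finitely many $\eta$, the complement of that subset contains at most $N_0$ points $(s,\eta)$. For such $\eta$, the function $s\mapsto\langle e,z_0(s,\eta)\rangle$ is constant on an interval of length at least $|J|/(N_0+1)$, where we may take $J$ bounded. By (8), this length is at most $2c\eta^\theta$. This is impossible for small $\eta$. □

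## 3 Constraint nondegeneracy under Hölder stability

**Theorem 1** *Let $f,g\in C^k$ with $k\ge1$, and let the closed convex set $K$ be definable. If $\Sigma$ is l.s.c. of order $1/k$ around $(0,\bar z)$, then $\bar x$ is nondegenerate. In particular, $\Lambda(\bar x,0)=\{\bar\lambda\}$.*

*Proof* Put $N=N_K(g(\bar x))$. Suppose that a unit vector $u\in\operatorname{span}N$ satisfies $Dg(\bar x)^*u=0$.

As in the proof of [9, Thm. 1], we first move the multiplier into the relative interior of $N$. Choose $v\in\operatorname{ri}N$ and a small $\varepsilon>0$, and set

$$\lambda^0=\bar\lambda+\varepsilon v\in\operatorname{ri}N,\qquad a^0=\varepsilon Dg(\bar x)^*v.$$

For all $s$ in a small open interval $J\ni0$, the point $z^s=(\bar x,\lambda^0+su)$ belongs to $\Sigma(a^0,0)$, and $\Sigma$ is l.s.c. of order $1/k$ there. Replacing $f$ by $f-\langle a^0,\cdot\rangle$, we may assume $a^0=0$.

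Fix $s\in J$. There is a constant $c_s$ such that, for $\eta\in(0,1)$ and all small $r$, we find

$$z_r\in\Sigma(p_r),\qquad p_r=(0,\eta r^ku),\qquad\|z_r-z^s\|\le c_s\,r.$$

Use (6) with $T_r=\operatorname{diag}(rI_n,I_m)$, and put $e=(0,u)$. Then

$$\tilde p_r=\eta e,\qquad\|\tilde z_r\|\le c_s+|s|,\qquad\langle e,\tilde z_r\rangle\to s.$$

Thus $(A_{s,c})$ holds with $\theta=1$ and $c=c_s+|s|+1$. Since $s\in J$ was arbitrary, this contradicts Lemma 1. Hence (4) holds. □

**Remark 1 (Where the rate is used).** The proof needs the Hölder rate only for the $x$-component. Convergence of the multipliers, at any speed, is enough. Uniqueness of $x$ cannot be expected. For the unconstrained problem with $f(x)=\operatorname{Re}(x_1+ix_2)^{k+1}$, the map $\Sigma$ has the Aubin property of order $1/k$ and takes $k$ values at each $a\ne0$.

## 4 Hölder stability and isolated critical points

A second rescaling gives a Hölder version of Fusek's theorem for critical points. Only the case $k=2$ follows from [6].

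**Theorem 2** *Let $f,g\in C^k$ with $k\ge2$, and let the closed convex set $K$ be definable. If $\Sigma$ has the Aubin property of order $1/(k-1)$ at $(0,\bar z)$, then $\bar z$ is isolated in $\Sigma(0)$.*

*Proof* Put $\theta=1/(k-1)$, and let $c_0$ be the constant in (3). Suppose there are $z_j\in\Sigma(0)$ with $r_j=\|z_j-\bar z\|\downarrow0$. We may assume that $(z_j-\bar z)/r_j\to e$.

Use (6) with $\lambda^0=\bar\lambda$ and $T_r=rI$, so that $\tilde z=(z-\bar z)/r$ and $\tilde p=p/r^{k-1}$. The function

$$\mu(r)=\inf\{\|\tilde p\|+\|\tilde z-e\|\mid(p,z)\in\operatorname{gph}\hat\Sigma\}$$

is definable, and $\mu(r_j)\to0$ by (5) and (7). By Proposition 1, $\mu(r)\to0$ as $r\downarrow0$.

Fix $s\in(1,2)$. Applying this at the scale $sr$ and using (5) and (7) again, we obtain for all small $r$ points

$$z'_r\in\Sigma(p'_r),\qquad z'_r=\bar z+sre+o(r),\qquad p'_r=o(r^{k-1}).$$

Given $\eta\in(0,1)$, put $p_r=\eta r^{k-1}e$. The Aubin property of order $\theta$ provides $z_r\in\Sigma(p_r)$ with

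$$\|z_r-z'_r\|\le c_0\,(\eta+o(1))^\theta\,r.$$

Hence $\tilde p_r=\eta e$, and $\|\tilde z_r-se\|\le(c_0+1)\eta^\theta$ for small $r$. So $(A_{s,c})$ holds with $c=c_0+3$ for every $s\in(1,2)$, contrary to Lemma 1. □

**Corollary 1 (Smooth data).** *Let $f,g\in C^\infty$, and let the closed convex set $K$ be definable. If $\Sigma$ has the Aubin property of some positive order at $(0,\bar z)$, then $\bar x$ is nondegenerate and $\bar z$ is isolated in $\Sigma(0)$.*

*Proof* Apply Theorems 1 and 2 with $k$ sufficiently large. □

## 5 Stable critical points with nonunique multipliers

We now take $m=1$ and $K=\{0\}$. Then (2) reads $DL(z)=p$, so $\Sigma=(DL)^{-1}$.

**Theorem 3** *In each of the following cases there are functions $f,g:\mathbb R^n\to\mathbb R$ with the stated properties, such that $\bar z=0$ belongs to $\Sigma(0)$, $Dg(0)=0$, $\Lambda(0,0)=\mathbb R$, and $0$ is not isolated in $S(0)$.*

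1. *Given $k\ge1$, $0<\theta<1/k$ and $0<\theta'<1/(k+1)$, the dimension $n$ is sufficiently large and $f,g\in C^k$. The map $\Sigma$ is l.s.c. of order $\theta$ around $(0,\bar z)$ and has the Aubin property of order $\theta'$ at $(0,\bar z)$.*
2. *One has $n=3$ and $f,g\in C^\infty$, and $\Sigma$ is l.s.c. around $(0,\bar z)$.*

The Lagrangian will be supported on a dense family of thin tubes. Inside each tube, $DL$ is a local diffeomorphism. Near every point outside the tubes, we find tubes that solve the perturbed system with almost any prescribed small multiplier.

Write $n=N+2$, $x=(\xi,t_1,t_2)$ with $\xi\in\mathbb R^N$, and $\zeta=(t_1,t_2,\lambda)$. Thus $z=(\xi,\zeta)$, and correspondingly $p=(p_\xi,p_\zeta)$. Let $\mathbb B$ be the open unit ball of $\mathbb R^N$. On $\mathbb B$ put

$$\chi(\xi)=(1-\|\xi\|^2)^\sigma,\quad k<\sigma<k+1\quad\text{(case 1)},$$

$$\chi(\xi)=\exp\Big(1-\frac1{1-\|\xi\|^2}\Big)\quad\text{(case 2)},$$

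and extend $\chi$ by zero. Then $\chi$ is $C^k$ or $C^\infty$, respectively. In both cases

$$\chi(0)=1,\qquad D\chi(0)=0,\qquad D^2\log\chi\preceq-2I\ \text{ on }\mathbb B.$$

In particular $D^2\chi\prec0$ near $0$. Choose a $C^\infty$ function $\omega$ that equals $1$ near $0$ and has compact support in $\{\xi\in\mathbb B\mid D^2\chi(\xi)\prec0\}$. The model for a tube is

$$M(\xi,\zeta)=\chi(\xi)h(\zeta)-R\,t_2\,\omega(\xi),\qquad h(\zeta)=\tfrac12(t_2+R)^2+t_1\lambda.$$

It is affine in $\lambda$.

**Lemma 2** *For sufficiently large $R$, there are constants $C,\rho>0$ with the following properties.*

1. *For $\xi\in\mathbb B$ and $\|\zeta\|\le3$, the matrix $D^2M(\xi,\zeta)$ is invertible and $\|D^2M(\xi,\zeta)^{-1}\|\le C/\chi(\xi)$.*
2. *Every $P$ with $\|P\|\le\rho$ equals $DM(\xi,\zeta)$ for some $\xi\in\mathbb B$ and $\|\zeta\|\le1$.*

*Proof* The matrix $H=D^2h$ is constant and satisfies $H^{-1}=H$ and $\langle Dh,HDh\rangle=2h$. For $\|\zeta\|\le3$ we have $h=R^2/2+O(R)$, which is positive for large $R$.

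First let $\xi\in\operatorname{supp}\omega$. The Schur complement of the block $D^2_\zeta M=\chi H$ in $D^2M$ is

$$hD^2\chi-Rt_2D^2\omega-\chi^{-1}\big(vv^{\mathsf T}+2t_1\lambda\,D\chi D\chi^{\mathsf T}\big),\qquad v=(t_2+R)D\chi-RD\omega.$$

It is bounded above by $\frac12R^2D^2\chi+O(R)I$, so it is negative definite for large $R$. Fix such an $R$. The bound on the inverse follows by compactness.

Next let $\xi\in\mathbb B\setminus\operatorname{supp}\omega$, and put $\nu=D\log\chi(\xi)$. The linear system $D^2M\,(\alpha,\beta)=\chi\,(\alpha',\beta')$ is equivalent to

$$\beta=H\big(\beta'-\langle\nu,\alpha\rangle Dh\big),\qquad h\,(D^2\log\chi-\nu\nu^{\mathsf T})\,\alpha=\alpha'-\langle Dh,H\beta'\rangle\nu.$$

Multiplying the second equation by $-\alpha$ gives

$$h\big(2\|\alpha\|^2+\langle\nu,\alpha\rangle^2\big)\le\|\alpha'\|\|\alpha\|+\|Dh\|\|\beta'\|\,|\langle\nu,\alpha\rangle|.$$

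Hence $\|\alpha\|$, $|\langle\nu,\alpha\rangle|$, and then also $\|\beta\|$, are bounded by a fixed multiple of $\|(\alpha',\beta')\|$. This proves assertion 1.

Finally, $DM(0,0)=0$. So assertion 2 follows from the inverse function theorem. □

**Arrangement of the tubes.** Starting from $r_1=1$, define

$$m_\ell=\big\lceil(5/r_\ell)^{3/N}\big\rceil,\qquad w_\ell=\frac{r_\ell}{4m_\ell},\qquad r_{\ell+1}=\frac{w_\ell}{5\sqrt N}.$$

With $\gamma=1+3/N$, both $w_\ell$ and $r_{\ell+1}$ are comparable to $r_\ell^\gamma$. Here and below, constants do not depend on $\ell$. Therefore

$$r_\ell\le C\,w_{\ell+1}^{1/\gamma^2}. \tag{11}$$

We choose open balls in $\mathbb R^N$ level by level. At level $\ell$, consider the closed cubes of the lattice $r_\ell\mathbb Z^N$. Call such a cube *free* if it meets the closure of no ball of lower level. Divide each free cube into $m_\ell^N$ cubes of side $4w_\ell$. At the center $\xi_B$ of each small cube, place a ball $B$ of radius $w_\ell$.

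Give each ball a label $\zeta_B\in\mathbb R^3$ with $\|\zeta_B\|\le2$, in such a way that the labels within each free cube form an $r_\ell$-net of $\{\|\zeta\|\le2\}$. This is possible because such a net needs at most $(5/r_\ell)^3\le m_\ell^N$ points.

By construction, any two balls of level at most $\ell$ have distance at least $w_\ell$. Let $Z$ be the complement of the union of all balls. It contains the boundary of every ball. It also contains $0$, which is a lattice point at every level.

Put $A_\ell=w_\ell^\sigma$ in case 1 and $A_\ell=w_\ell^\ell$ in case 2. Define

$$L(\xi,\zeta)=A_\ell\,M\Big(\frac{\xi-\xi_B}{w_\ell},\ \zeta-\zeta_B\Big)\quad\text{if $\xi$ lies in a ball $B$ of level }\ell, \tag{12}$$

and $L(\xi,\zeta)=0$ for $\xi\in Z$.

On bounded sets, the contribution of level $\ell$ has derivatives of order $i$ of size $O(A_\ell w_\ell^{-i})$, for $i\le k$ in case 1 and for all $i$ in case 2. These bounds are summable over $\ell$. Hence $L$ is $C^k$ or $C^\infty$, respectively, and $DL=0$ on $Z\times\mathbb R^3$.

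Since $L$ is affine in $\lambda$, it has the form $f(x)+\lambda g(x)$, with $f$ and $g$ of the same smoothness. From $\{0\}\times\mathbb R^3\subset\Sigma(0)$ we obtain $Dg(0)=0$, $\Lambda(0,0)=\mathbb R$, and that $0$ is not isolated in $S(0)$. It remains to verify stability.

**Lemma 3** *Let $\xi^0\in Z$, $\|\zeta^0\|\le1$ and $\|(w_\ell\,p_\xi,p_\zeta)\|\le\rho A_\ell$. Then some $z\in\Sigma(p)$ satisfies $\|z-(\xi^0,\zeta^0)\|\le(3\sqrt N+1)\,r_\ell$.*

*Proof* Let $d=\sqrt N r_\ell$ be the diameter of the lattice cubes of level $\ell$. We first find a free cube all of whose points are within $3d$ of $\xi^0$.

If all balls of lower level have distance greater than $d$ from $\xi^0$, take a cube containing $\xi^0$. Otherwise some such ball $B'$ has distance at most $d$ from $\xi^0$. Move $\xi^0$ radially away from $B'$ by $2d$. The new point has distance between $2d$ and $3d$ from $B'$. Its distance from every other ball of lower level is thus at least $w_{\ell-1}-3d=2d$. So any cube containing it is free.

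By Lemma 2, we have $(w_\ell\,p_\xi,p_\zeta)/A_\ell=DM(\xi',\zeta')$ with $\xi'\in\mathbb B$ and $\|\zeta'\|\le1$. In the free cube, choose a ball $B$ whose label is within $r_\ell$ of $\zeta^0-\zeta'$. By (12), the point

$$z=(\xi_B+w_\ell\,\xi',\ \zeta_B+\zeta')$$

solves $DL(z)=p$ and satisfies the required estimate. □

*Proof of Theorem 3* Let $(p,z)\in\operatorname{gph}\Sigma$ with $z=(\xi,\zeta)$ and $\|\zeta\|<1/2$.

*Lower semicontinuity.* If $\xi$ lies in a ball, then $L$ is smooth near $z$, and $D^2L(z)$ is invertible by Lemma 2. So $\Sigma$ is l.s.c. of order $1$ at $(p,z)$.

If $\xi\in Z$, then $p=0$. Given a small $p'\ne0$, choose $\ell$ with

$$\rho A_{\ell+1}<\|p'\|\le\rho A_\ell.$$

Lemma 3 yields $z'\in\Sigma(p')$ with $\|z'-z\|\le Cr_\ell$. Since $\ell\to\infty$ as $p'\to0$, this settles case 2, where we take $N=1$. In case 1, (11) gives

$$\|z'-z\|\le C\|p'\|^{1/(\sigma\gamma^2)}. \tag{13}$$

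*The Aubin property in case 1.* Write $d(\xi)=\operatorname{dist}(\xi,Z)$. If $\xi$ lies in a ball of radius $w$, the value of $\chi$ occurring in (12) is comparable to $(d(\xi)/w)^\sigma$. For $\|\zeta\|\le1$, formula (12) and Lemma 2 therefore give

$$\|D_\xi L\|\le C_1d(\xi)^{\sigma-1},\qquad\|D_\zeta L\|\le C_1d(\xi)^\sigma,\qquad\|(D^2L)^{-1}\|\le C_1d(\xi)^{-\sigma}, \tag{14}$$

where the last estimate refers to $\xi\notin Z$. Choose first $c_1\in(0,1)$ and then $c_2>0$ so small that

$$2C_1c_1^{\sigma-1}+c_2\le\rho,\qquad C_1(2/c_1)^\sigma c_2<c_1/2.$$

Let $0<\|p'-p\|\le c_2w_1^{\sigma+1}$, and choose $\ell$ with

$$c_2w_{\ell+1}^{\sigma+1}<\|p'-p\|\le c_2w_\ell^{\sigma+1}.$$

Suppose that $d(\xi)\le c_1w_\ell$. Since $p=DL(z)$, (14) shows that $\|(w_\ell\,p'_\xi,p'_\zeta)\|\le\rho w_\ell^\sigma$. Apply Lemma 3 with $\zeta^0=\zeta$ and a point $\xi^0\in Z$ nearest to $\xi$. This gives $z'\in\Sigma(p')$ with $\|z'-z\|\le Cr_\ell$.

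Suppose instead that $d(\xi)>c_1w_\ell$. On the closed ball of radius $c_1w_\ell/2$ about $z$, we have $\|(D^2L)^{-1}\|\le C_1(2/c_1)^\sigma w_\ell^{-\sigma}$. Hence the solution of

$$\dot z(t)=D^2L(z(t))^{-1}(p'-p),\qquad z(0)=z,$$

has speed less than $c_1w_\ell/2$ and stays in this ball for $0\le t\le1$. Its endpoint $z'$ lies in $\Sigma(p')$ and satisfies $\|z'-z\|\le r_\ell$.

In both situations, (11) yields

$$\|z'-z\|\le C\|p'-p\|^{1/((\sigma+1)\gamma^2)} \tag{16}$$

with a constant independent of $(p,z)$. As $\sigma\downarrow k$ and $N\to\infty$, the exponents in (13) and (16) tend to $1/k$ and $1/(k+1)$, respectively. This completes the proof. □

**Remark 2 (The Mangasarian–Fromovitz condition).** With $f,g$ from Theorem 3, consider

$$\min\ x_0+f(x)\quad\text{subject to}\quad g(x)-x_0\le0,\quad-g(x)-x_0\le0.$$

This program satisfies the Mangasarian–Fromovitz constraint qualification. For multipliers $(\mu_1,\mu_2)$ near $(\frac12,\frac12)$ both constraints are active, and the perturbed critical point system becomes

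$$D_xL(x,\mu_1-\mu_2)=a,\qquad g(x)=\tfrac12(b_1-b_2),$$

$$x_0=-\tfrac12(b_1+b_2),\qquad\mu_1+\mu_2=1-a_0.$$

Its solution map has the stability properties stated in Theorem 3, although LICQ fails. So the order $1/k$ remains sharp when the multiplier set is compact.

**Remark 3 (What is not settled).** For the Aubin property of order $\theta$, our results locate the threshold for nondegeneracy in $[1/(k+1),1/k]$. For $k\ge2$, they locate the threshold for isolatedness in $[1/(k+1),1/(k-1)]$. We do not determine either value, nor the best order in a fixed dimension. Finally, Lemma 1 depends on the definability of $K$, whereas the Lipschitz result [9, Thm. 1] holds for every closed convex set.
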